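# THE COST OF AN OPTIMAL SEARCH TREE AS A FUNCTION OF ITS MAXIMAL HEIGHT

Claude

*Autonomous unpublished manuscript*

Binary search trees, height restriction, convexity

Wessner [10] and Itai [6] showed that an optimal binary search tree with \(n\) keys and height at most \(L\) can be found in time \(O(Ln^2)\). Wessner points out that his algorithm also gives the optimal cost for every smaller bound, so the user obtains a table of average search time against worst-case search time. In this paper we ask what such a table can look like. Does each extra level gain no more than the previous one? If several extra levels gain nothing, is the tree already optimal without restriction?

When the records are stored at external nodes and need not be in order, the table is convex. That problem is a shortest path problem with a prescribed number of links in a Monge graph [3, 8], and the optimum is convex in the number of links [1]. Milidiú and Laber [9] showed that the loss caused by the height bound in that case is \(O(\varphi^{-(L-\log_2 n)})\) times the total weight, where \(\varphi=(1+\sqrt5)/2\). For ordered trees, Larmore and Przytycka [7] give an \(O(nL\log n)\) algorithm when all searches are unsuccessful, and Bose and Douïeb [2] bound the loss in terms of the unrestricted optimum. The relations between different entries of the table do not appear to have been studied for ordered trees.

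We prove three results. If all searches are unsuccessful, the table is convex (Theorem 1). If successful searches are also allowed, then for even \(n\) the entries for the heights \(n/2+1,\dots,n\) can be *any* nonincreasing sequence, up to an additive constant (Theorem 2). Thus nearly doubling the height may gain nothing, although one further level does. This freedom ends after a constant factor. For all nonnegative weights, the loss at height \(14L+t\) is at most \(\varphi^{-t}\) times the loss at height \(L\), and a tree of height \(L\) which cannot be improved within height \(14L\) cannot be improved at all (Theorem 3). The base \(\varphi\) is best possible. The factor 14 cannot be replaced by a number less than 2, but we do not determine its best value.

We follow the terminology of [10]. There are keys \(k_1,\dots,k_n\), \(n\ge1\), with nonnegative weights \(p_1,\dots,p_n\), and \(n+1\) external nodes, or *gaps*, with nonnegative weights \(q_0,\dots,q_n\). Keys and gaps are called *items* and are ordered from left to right in symmetric order. The root has level zero. The height of a tree is the largest level of a gap, and its cost is

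\[
\sum_{i=1}^n p_i\,(\operatorname{level}(k_i)+1)+\sum_{i=0}^n q_i\operatorname{level}(\text{gap } i).
\]

For \(L\ge L_0=\lceil\log_2(n+1)\rceil\), let \(c(L)\) be the least cost of a tree of height at most \(L\). The unrestricted optimum is \(c(\infty)=c(n)\), and the *loss* at height \(L\) is

\[
e(L)=c(L)-c(\infty).
\]

The word "optimal", used of a tree without qualification, means of cost \(c(\infty)\). We write \(w(X)\) for the total weight of a set \(X\) of items, and \((X,k,Y)\) for the tree with root \(k\) and subtrees \(X,Y\). A tree is *trivial* if it is a single gap. The level of a subtree is the level of its root.

We begin with the case \(p_1=\dots=p_n=0\), which is assumed through Theorem 1. Let \(c(i,j,v)\) be the least cost of a tree of height at most \(v\) on the gaps \(i,\dots,j\). The lemma of [10] says that \(c(i,j,v)-c(i,j-1,v)\ge c(i+1,j,v)-c(i+1,j-1,v)\) for \(j\ge i+2\). Summing gives

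\[
c(i,j',v)+c(i',j,v)\le c(i,j,v)+c(i',j',v)\qquad(i\le i'\le j'\le j), \tag{1}
\]

whenever \(c(i,j,v)\) is finite.

A *forest* on an interval \(I\) of gaps is a partition of \(I\) into intervals with a tree on each. Its cost is the sum of the costs of its trees. Let \(F_v(I,a)\) be the least cost of a forest on \(I\) with exactly \(a\) trees, all of height at most \(v\). This is finite precisely when \(a\le|I|\le2^va\). For \(a<|I|\le 2^va\) define

\[
G_v(I,a)=F_v(I,a)-F_v(I,a+1).
\]

The first lemma is the usual exchange of paths in a Monge graph, as in [1].

**Lemma 1.** If \(J\subseteq I\) and \(a\le b\), then \(G_v(I,a)\ge G_v(J,b)\), provided both are defined.

**Proof.** Suppose that one forest has a tree on \([i,j]\) and another has a tree on \([i',j']\subseteq[i,j]\), all heights being at most \(v\). We may replace these trees by trees on \([i,j']\) and \([i',j]\) and exchange the parts of the forests that follow them. By (1) this *splice* can be done within height \(v\) without increasing the total cost.

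Let \(A_1,\dots,A_a\) attain \(F_v(I,a)\) and let \(B_1,\dots,B_{b+1}\) attain \(F_v(J,b+1)\). Let \(r\) be least such that \(B_r\) ends no later than \(A_r\), and let \(s\) be least such that \(B_{s+1}\) ends no later than \(A_s\). Then \(r\le s\le a\). By minimality, \(B_r\subseteq A_r\) and \(B_{s+1}\subseteq A_s\) as intervals. Splicing at \(A_r,B_r\) gives forests

\[
A_1,\dots,A_{r-1},X,B_{r+1},\dots,B_{b+1}
\quad\text{and}\quad
B_1,\dots,B_{r-1},Y,A_{r+1},\dots,A_a .
\]

The \(s\)th tree of the second forest contains the interval of \(B_{s+1}\), even if \(s=r\). Splicing there gives a forest of \(a+1\) trees on \(I\) and one of \(b\) trees on \(J\). Hence \(F_v(I,a+1)+F_v(J,b)\le F_v(I,a)+F_v(J,b+1)\). ∎

**Lemma 2.** If \(G_v(I,a)\) is defined, then \(G_v(I,a)\ge G_{v+1}(I,a)\).

**Proof.** We use induction on \(v+|I|\). Let \(A\) attain \(F_v(I,a)\) and let \(B\) attain \(F_{v+1}(I,a+1)\). We must show that

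\[
F_v(I,a+1)+F_{v+1}(I,a)\le \operatorname{cost}(A)+\operatorname{cost}(B). \tag{2}
\]

**Case 1.** Either \(A\) has a trivial tree, or \(B\) has a trivial tree which is neither its first nor its last.

We first find \(a'\) consecutive trees of \(A\) covering an interval \(I'\), and \(b'>a'\) consecutive trees of \(B\) covering an interval \(J\subseteq I'\), with \(J\ne I\).

Suppose that the gap \(y\) is a tree of \(A\) and lies in the tree \(Y\) of \(B\). Compare the trees of \(A\) before \(y\) with those of \(B\) before \(Y\), and likewise the trees after them. The two sides together have \(a-1\) trees of \(A\) and \(a\) trees of \(B\), so one side is as required.

Suppose instead that \(y\) is an interior trivial tree of \(B\) and lies in the tree \(X\) of \(A\). Make the same comparison, but include \(X\) and \(y\) on both sides. The totals are now \(a+1\) and \(a+2\), so again one side is as required.

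Since \(a'<b'\le|J|\le|I'|\le2^va'\), Lemma 1 and the induction hypothesis give

\[
G_v(I',a')\ge G_v(J,b'-1)\ge G_{v+1}(J,b'-1).
\]

We can therefore replace the \(a'\) trees by \(a'+1\) trees of height at most \(v\), and the \(b'\) trees by \(b'-1\) trees of height at most \(v+1\), without increasing the total cost. This proves (2).

**Case 2.** \(A\) has no trivial tree, and \(B\) has \(s\le2\) trivial trees, all at its ends.

Let \(\sigma\) be the total weight of these trivial trees, and let \(W=w(I)\). Remove the root of every nontrivial tree. From \(A\) we get \(2a\) trees of height at most \(v-1\), with cost \(\operatorname{cost}(A)-W\). From \(B\) we get \(b=2a+2-s\) trees of height at most \(v\), with cost \(\operatorname{cost}(B)-W+\sigma\).

For \(2a\le j<b\) we have \(j<|I|\le2^{v-1}j\), so \(G_{v-1}(I,j)\ge G_v(I,j)\) by induction. (When \(v=1\) there is no such \(j\).) Summing over \(j\),

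\[
F_{v-1}(I,b)+F_v(I,2a)\le F_{v-1}(I,2a)+F_v(I,b)
\le\operatorname{cost}(A)+\operatorname{cost}(B)-2W+\sigma. \tag{3}
\]

Joining \(2a\) trees in consecutive pairs shows that \(F_{v+1}(I,a)\le F_v(I,2a)+W\). In a forest of \(b\) trees, leave the end tree alone at each end where \(B\) has a trivial tree, and join the other \(2a+2-2s\) trees in pairs. The trees left alone weigh at least \(\sigma\), so \(F_v(I,a+1)\le F_{v-1}(I,b)+W-\sigma\). Together with (3), these two inequalities prove (2). ∎

In words, an additional tree is worth no more when the trees may be taller. Since removing the root of a tree leaves two trees, this also tells us what an additional level is worth.

**Theorem 1.** If \(p_1=\dots=p_n=0\), then for all \(L\ge L_0\),

\[
c(L)-c(L+1)\ge c(L+1)-c(L+2).
\]

In particular, \(c(L)=c(L+1)\) implies \(c(L)=c(\infty)\).

**Proof.** Let \(I\) consist of all the gaps. Then \(c(L)=F_L(I,1)\) and \(c(L+1)=w(I)+F_L(I,2)\). Hence \(c(L)-c(L+1)=G_L(I,1)-w(I)\), and Lemma 2 applies. ∎

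We now allow positive key weights. We shall first construct gap weights which have optimal trees of many different heights, and then use small key weights to set the price of each height.

Let \(n=2m\) and name the gaps, from left to right,

\[
x_1,x_2,\dots,x_m,\;z,\;y_m,\dots,y_2,y_1 .
\]

Thus \(k_s\) immediately follows \(x_s\). The *basic weights* are zero on the keys, and

\[
w(z)=w(y_m)=1,\quad w(x_m)=2,\qquad w(x_s)=W_s,\quad w(y_s)=W_s-1\quad(s<m),
\]

where \(W_s\) is the total weight strictly between \(x_s\) and \(y_s\).

For each \(Z\subseteq\{1,\dots,m\}\) with \(m\in Z\) we define a tree \(T_Z\). Put \(T^{(m)}=z\). For consecutive elements \(r<s\) of \(Z\cup\{0\}\), let \(T^{(r)}\) have root \(k_s\) and the following left and right subtrees, written without their keys:

\[
(x_{r+1},(x_{r+2},\dots(x_{s-1},x_s)\dots)),\qquad
(\dots((T^{(s)},y_s),y_{s-1}),\dots,y_{r+1}).
\]

When \(s=r+1\) these are \(x_s\) and \((T^{(s)},y_s)\). Set \(T_Z=T^{(0)}\). The root of \(T^{(s)}\) is \(s-r+1\) levels below that of \(T^{(r)}\), so in \(T_Z\)

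\[
\operatorname{level}(y_s)=s+1+|Z\cap[1,s-1]|\quad(1\le s\le m),\qquad \operatorname{level}(z)=m+|Z|. \tag{4}
\]

The height of \(T_Z\) is \(m+|Z|\). Writing \(s^-\) for the predecessor of \(s\) in \(Z\cup\{0\}\), we also have

\[
\begin{array}{lll}
\operatorname{level}(x_s)=\operatorname{level}(y_s), & \operatorname{level}(k_s)+1=\operatorname{level}(y_s) & (s\notin Z),\\[2pt]
\operatorname{level}(x_s)=\operatorname{level}(y_s)-1, & \operatorname{level}(k_s)+1=\operatorname{level}(y_s)-(s-s^-) & (s\in Z).
\end{array} \tag{5}
\]

**Lemma 3.** For the basic weights, the optimal trees are exactly the trees \(T_Z\).

**Proof.** First ignore the order of the gaps. For positive weights, the optimal assignments of levels are exactly those produced by Huffman's algorithm [5] under the various ways of breaking ties. Indeed, in an optimal tree a lighter gap is never above a heavier one. Two lightest gaps can therefore be found on the last level and made siblings without changing any level, and the assertion follows by induction.

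The algorithm first combines \(y_m\) with \(U_m=z\), and then combines the result with \(x_m\) to form a node \(U_{m-1}\). Suppose that \(1\le s<m\) and that everything between \(x_s\) and \(y_s\) has been combined into a node \(U_s\). The nodes \(y_s,x_s,U_s\) weigh \(W_s-1,W_s,W_s\), and every other node weighs at least \(3W_s-2>2W_s-1\). So \(y_s\) is combined with either \(U_s\) or \(x_s\), and the result is combined with the other to form \(U_{s-1}\).

Let \(Z\) be the set of \(s\) for which \(y_s\) is combined with \(U_s\). Every \(Z\) containing \(m\) can occur. The node \(y_s\) is always two levels below \(U_{s-1}\). The nodes \(x_s,U_s\) are respectively one and two levels below it if \(s\in Z\), and two and one levels below it otherwise. These are the gap levels in (4) and (5).

Thus the trees \(T_Z\) attain the unordered optimum, and every optimal ordered tree has the gap levels of some \(T_Z\). An ordered tree is determined by its gap levels, which completes the proof. ∎

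**Theorem 2.** For any real numbers \(0=\alpha_1\le\alpha_2\le\dots\le\alpha_m\), there are nonnegative weights with \(n=2m\) such that

\[
e(2m+1-t)=\alpha_t\qquad(1\le t\le m).
\]

If the \(\alpha_t\) are integers, the weights can be taken to be integers.

**Proof.** Let \(E=\alpha_m\), and put

\[
p_s=sE\quad(1\le s\le m),\qquad \beta_s=sE+\alpha_{s+1}-\alpha_s\quad(s<m),\qquad\beta_m=0.
\]

Multiply the basic weights by an integer \(M>n\sum_{s\le m}(p_s+\beta_s)\). All the \(T_Z\) then have the same cost \(C\). By Lemma 3 and integrality, every other tree costs at least \(C+M\).

For each \(s\le m\), move weight \(\beta_s\) from \(y_s\) to \(x_s\), and weight \(p_s\) from \(y_s\) to \(k_s\). The gap weights remain positive. Moving one unit of weight changes the cost of any tree by at most \(n\), so every tree other than the \(T_Z\) still costs more than \(C\). By (5),

\[
\operatorname{cost}(T_Z)=C-\sum_{s\in Z}\bigl(\beta_s+sE(s-s^-)\bigr)\le C.
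\]

We compare this with the cost for \(Z=\{1,\dots,m\}\). Consecutive elements \(r<s\) of \(Z\cup\{0\}\) contribute to the difference the amount

\[
\sum_{j=r+1}^{s-1}(\beta_j+jE)-sE(s-r-1)=(\alpha_s-\alpha_{r+1})+rE(s-r-1). \tag{6}
\]

Every such amount is nonnegative, so \(T_{\{1,\dots,m\}}\) is optimal. For \(Z=\{t,t+1,\dots,m\}\) the amounts add up to \(\alpha_t\). Any \(Z\) not of this form has a pair with \(r\ge1\) and \(s\ge r+2\), and then they add up to at least \(E\).

Finally, \(T_Z\) has height at most \(2m+1-t\) exactly when \(|Z|\le m+1-t\). Under this condition the least difference is \(\alpha_t\). ∎

Taking \(m\ge2\), \(\alpha_2=\dots=\alpha_m=1\) and \(L=m+1\), we obtain

\[
c(L)=c(L+1)=\dots=c(2L-3)>c(2L-2). \tag{7}
\]

For example, \(m=3\) and \(M=100\) give \(p=(1,2,3,0,0,0)\) and \(q=(1102,402,200,100,97,296,997)\), for which \(c(4)=c(5)=7691\) and \(c(6)=7690\).

We next show that the length of the constant stretch in (7) is as large as possible up to a constant factor. From now on the weights are arbitrary. For a nontrivial tree \(X=(X',k,X'')\), define its *load* by

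\[
\ell(X)=\begin{cases}\max\{w(X')+w(k),\,w(X'')\}&\text{if }X''\text{ is nontrivial},\\ w(X')+w(k)&\text{otherwise.}\end{cases}
\]

A trivial tree has load zero.

**Lemma 4.** Let \((S_1,k,N_1)\) be a subtree of a tree of cost at most \(c(\infty)+\varepsilon\). Let \(S_{i+1}\) be the right subtree of \(S_i\), and \(N_{i+1}\) the left subtree of \(N_i\). If \(S_t\) and \(N_t\) exist, then

\[
\ell(S_t)\le w(N_t)+t\,w(k)+\varepsilon .
\]

**Proof.** Let \(s\in\{t,t+1\}\), and suppose that \(S_s=(A,k',S_{s+1})\) is nontrivial. Put \(k'\) in the place of \(k\), replace \(S_s\) by \(A\), and replace \(N_t\) by \((S_{s+1},k,N_t)\). This preserves the order of the items. The levels of \(A,k',S_{s+1},k,N_t\) change by \(-1,-s,t-s,t,1\) respectively, and no other level changes. The cost cannot fall by more than \(\varepsilon\), so

\[
w(A)+s\,w(k')+(s-t)\,w(S_{s+1})\le w(N_t)+t\,w(k)+\varepsilon .
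\]

The choices \(s=t\) and \(s=t+1\) bound the two terms in the definition of \(\ell(S_t)\). ∎

The mirror image of the lemma holds as well. For \(t=1\) and \(\varepsilon=0\) it says that a subtree \((X,k,(Y',k',Y''))\) of an optimal tree satisfies

\[
w(X)+w(k)\ge w(k')+w(Y''),\qquad w(X)+w(k)\ge w(Y')\ \text{ if }Y'\text{ is nontrivial}. \tag{8}
\]

Consequently, nontrivial subtrees \(V_0\supset V_1\supset V_2\) on consecutive levels of an optimal tree satisfy

\[
w(V_0)\ge w(V_1)+w(V_2). \tag{9}
\]

These are the familiar rotation inequalities, and the resulting Fibonacci decay of subtree weights is studied in [4]. We need larger values of \(t\) in order to compare two different trees.

**Lemma 5.** Let \(\varepsilon\ge0\), and suppose that some tree \(T\) of height at most \(L\) has cost at most \(c(\infty)+\varepsilon\). Then in any optimal tree \(T^*\), every nontrivial subtree at level \(11L-1\) or greater has weight at most \(\varepsilon\).

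**Proof.** Let \(V'\) be a nontrivial subtree of \(T^*\) at level \(D+2\), \(D\ge0\), with \(w(V')>\varepsilon\). We show that \(D\le11L-4\).

Let \(V\) be the subtree at level \(D\) containing \(V'\). If \(V'\) is in the right subtree of \(V\), let \(x\) be the first gap of \(V'\), and otherwise let \(x\) be its last gap. By (9),

(∗) the items of \(V\) up to and including \(x\) weigh more than \(\varepsilon\), and so do the items of \(V\) from \(x\) onward.

The subtree \(V\) has \(D\) proper ancestors in \(T^*\). We count those to the left of \(V\), which we call *cuts*. Since (∗) is symmetric, the same count will apply on the right.

The *piece* of a cut consists of that key and its left subtree in \(T^*\). The pieces partition the items to the left of \(V\) into intervals. For any key \(u\) to the left of \(x\), let \(\mu(u)\) be the total weight from \(u\) to the last item of \(V\), inclusive. If \(u<u'\) are consecutive cuts and \(Q\) is the piece of \(u\), then

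\[
w(Q)\ge\mu(u'). \tag{10}
\]

To see this, let \((Y',k',Y'')\) be the right subtree of \(u\) in \(T^*\). Either \(k'=u'\) and \(V\subseteq Y''\), or both \(u'\) and \(V\) lie in \(Y'\). In each case (8) gives (10).

*Claim.* Let \(X\) be a subtree of \(T\) which is immediately followed by a key \(u\) to the left of \(x\). If \(\ell(X)<\lambda\mu(u)\) for a positive integer \(\lambda\), then \(X\cup\{u\}\) contains at most \(\lambda+2\) cuts.

Suppose that it contains consecutive cuts \(u_{\lambda+2}<\dots<u_1<u_0\), and let \(Q_j\) be the piece of \(u_j\). The pieces \(Q_1,\dots,Q_{\lambda+1}\) lie in \(X\), and by (10) each weighs at least \(\mu(u)\). Moreover,

\[
w(Q_{\lambda+1})\ge\mu(u_\lambda)\ge \sum_{j=1}^{\lambda-1}w(Q_j)+\mu(u_0)\ge\lambda\mu(u).
\]

Write \(X=(X',k',X'')\). If \(k'\ge u_{\lambda+1}\), then \(X'\cup\{k'\}\) contains \(Q_{\lambda+1}\). Otherwise \(X''\) is nontrivial and contains \(Q_1,\dots,Q_\lambda\). Either way \(\ell(X)\ge\lambda\mu(u)\), which proves the claim.

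Now let \(k\) be an ancestor of \(x\) in \(T\) lying to the left of \(x\). Let \((S_1,k,N_1)\) be its subtree, with \(S_i,N_i\) as in Lemma 4. Let \(r=r(k)\ge1\) be the number of levels from \(k\) down to the next such ancestor, or down to \(x\) if there is none. We choose \(t\le r+1\) so that \(N_t\) exists and

\[
w(N_t)+t\,w(k)+\varepsilon<(r+1)\mu(k). \tag{11}
\]

**Case 1.** There is a next such ancestor. It is the root of \(N_r\), so \(N_{r+1}\) lies strictly between \(k\) and \(x\). By (∗), \(\mu(k)>w(k)+w(N_{r+1})+\varepsilon\). We take \(t=r+1\).

**Case 2.** There is none. Then \(N_r=x\). We have \(\mu(k)\ge w(k)+w(x)\), and \(\mu(k)>\varepsilon\) by (∗). We take \(t=r\).

For each \(i<t\) such that \(S_i\) exists and is nontrivial, write \(S_i=(A_i,g_i,S_{i+1})\). Applying Lemma 4 to this subtree with parameter 1, and then (∗), we get

\[
\ell(A_i)\le w(S_{i+1})+w(g_i)+\varepsilon<\mu(g_i).
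\]

By the claim, \(A_i\cup\{g_i\}\) contains at most three cuts. There are at most \(r\) of these sets. What remains of \(S_1\cup\{k\}\) is either \(S_t\cup\{k\}\), or a single gap together with \(k\). By Lemma 4, (11) and the claim, it contains at most \(r+3\) cuts. Hence \(S_1\cup\{k\}\) contains at most \(4r(k)+3\) cuts.

As \(k\) varies, the sets \(S_1\cup\{k\}\) cover all items to the left of \(x\). Define \(r(k)\) symmetrically for the ancestors to the right of \(x\). Adding the counts for the two sides gives

\[
D\le\sum_k(4r(k)+3),
\]

where \(k\) runs over all \(d\le L\) proper ancestors of \(x\) in \(T\). The numbers \(r(k)\) add up to \(d\) on the side containing the root, and to at most \(d-1\) on the other side. Therefore \(D\le4(2d-1)+3d\le11L-4\). ∎

Thus a shallow tree which is nearly optimal forces every deep nontrivial subtree of an optimal tree to be light. In particular, when all weights are positive, the heights of any two optimal trees differ by a factor less than 11. It remains to rebalance the deep subtrees, a device also used in [2].

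**Theorem 3.** For all nonnegative weights and all integers \(L\ge L_0\) and \(t\ge0\),

\[
e(14L+t)\le\varphi^{-t}e(L),
\]

and the inequality is strict if \(e(L)>0\). In particular, \(c(L)=c(14L)\) implies \(c(L)=c(\infty)\).

**Proof.** Let \(T^*\) be optimal, and let \(f_1=f_2=1,f_3=2,\dots\) be the Fibonacci numbers. Let \(V\) be a nontrivial subtree at level \(11L+j\), \(j\ge0\). By (9), the subtree at level \(11L-1\) containing \(V\) weighs at least \(f_{j+2}\,w(V)\ge\varphi^jw(V)\). Lemma 5, with \(\varepsilon=e(L)\), gives \(w(V)\le\varphi^{-j}e(L)\).

There are at most \((n+1)/2\le2^{L-1}\) such subtrees \(V\). Replace each by a tree of height at most \(L\) on the same items. No item moves down more than \(L\) levels, so

\[
e(12L+j)\le L\,2^{L-1}\varphi^{-j}e(L).
\]

Now take \(j=2L+t\) and use \(L\,2^{L-1}<\varphi^{2L}\). This last inequality is checked directly for \(L\le4\). From there on, its left side grows at each step by a factor of at most \(5/2<\varphi^2\). ∎

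By (7), the last assertion of the theorem fails if 14 is replaced by any constant less than 2. The best constant remains open.

The base \(\varphi\) cannot be increased, whatever constant is used in place of 14. Take all \(p_i=0\) and \(q_i=f_{i+1}\). Since \(q_0+\dots+q_{j-2}=q_j-1\), inequality (8) shows that an optimal tree on the gaps \(0,\dots,j\) has a trivial right subtree. The only optimal tree therefore has height \(n\), and \(e(n-1)\ge1\) for \(n\ge3\). On the other hand, \(e(L_0)\le L_0\sum q_i=O(\varphi^n\log n)\). Since \(L_0=O(\log n)\), a larger base gives a contradiction for large \(n\).

Finally, Theorems 2 and 3 describe the complete tables, beginning at the least feasible height.

**Corollary.** Every sequence \(e_0\ge e_1\ge\dots\ge e_{m-1}=0\) occurs as \(e(L_0),e(L_0+1),\dots,e(L_0+m-1)\) for some nonnegative weights with \(n=2m+2^{m+1}\). For the sequence \(1,\dots,1,0\), it is necessary that \(n\ge2^{\Omega(m)}\).

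**Proof.** Take the weights of Theorem 2 with \(\alpha_t=e_{m-t}\), and let \(W\) be their sum. Append a key of weight greater than \(nW\), followed by \(2^{m+1}\) gaps and the keys between them, all of weight zero. Then \(L_0=m+2\). For every \(L\ge L_0\) the heavy key can be placed at the root, and a cheapest tree must place it there. Hence the new value of \(c(L)\) is the old value of \(c(L-1)\) plus a constant, as required.

For the sequence \(1,\dots,1,0\) we have \(e(L_0+m-2)=e(L_0)>0\). Theorem 3 gives \(L_0+m-2<14L_0\), and so \(n\ge2^{L_0-1}>2^{(m-15)/13}\). ∎
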